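\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{Identifying 1-Step Causal Influences by Freezing One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Salehkaleybar, Etesami and Kiyavash: in a dynamical system with noiseless latent states, a conditional mutual information detects exactly the 1-step influences among the observed states. Both directions follow from one operation, replacing the candidate cause by a constant, which Fubini's theorem justifies. The proof computes no entropy and no conditional mean. It applies to all measurable dynamics and all noise laws for which the observed distribution is positive.
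\end{abstract}

\section{Introduction}

Deciding which of several time series drive which others is a basic task in economics, neuroscience and control. Granger's answer is that a cause should help to predict its effect once all other relevant information is known \cite{Granger}. When some processes are hidden, a test based on this idea can report influences that do not exist. For linear models, Jalali and Sanghavi \cite{Jalali} and Geiger et al.\ \cite{Geiger} gave conditions under which the true influences can still be found.

Salehkaleybar, Etesami and Kiyavash \cite{SEK} treated nonlinear systems whose latent states receive no noise. Their main theorem says that, under positivity, $X_j$ has no 1-step functional influence on $X_i$ at time $t$ exactly when $X_j(t-1)$ carries no information about $X_i(t)$ beyond the rest of the observed past. They first observe that the latent state is a function of that past. They then prove one direction by computing two conditional entropies, and the other by comparing two conditional means.

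Closely related statements are known in other settings. White and Lu \cite{WL} and Lu et al.\ \cite{LSW} linked Granger causality to structural causality. Peters et al.\ \cite{PMJS} characterized causal minimality in continuous additive noise models with positive densities, and used the intersection property of conditional independence to enlarge the conditioning set. The shortest related argument we know is the comparison of means in Peters \cite[Proposition 4]{Peters}. It gives one direction, for distributions with densities, and assumes that the influence is already visible at a fixed value of the whole conditioning set. Sadeghi and Soo \cite{SS} derived conditional dependence from positivity and a non-constancy condition in general structural models. Recently, Muhammad et al.\ \cite{Mask} treated directed information under additive noise, using a shifted noise density in one direction and conditional means in the other.

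In this paper, we show that both sides of the theorem of \cite{SEK} say the same thing: $X_j(t-1)$ can be replaced by a constant without changing $X_i(t)$. One substitution then takes the place of the entropy computation, the comparison of means and the intersection property. The ingredients are not new. The elimination of the latent state is from \cite{SEK}, viewing the conditional law as a shift of the noise is standard, and substituting a reference value is familiar from the proof of the Hammersley--Clifford theorem \cite{Besag}. Our contribution is the short and complete proof that they give together.

Section \ref{sec:def} sets up the model and the definitions. Section \ref{sec:main} contains the entire proof and its specialization to linear systems, and Section \ref{sec:con} concludes.

\section{Problem Definition}\label{sec:def}

\subsection{Notations}
As in \cite{SEK}, $\underline{X}_0^{t}$ collects the entries of $\vec X(0),\dots,\vec X(t)$, and $\vec V_{-j}$ is $\vec V$ with its $j$-th entry removed. All sets and functions are Borel, and ``a.s.'' means almost surely. Conditional mutual information is
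$I(Y;U|W)=\mathbb{E}\,D(P_{Y|U,W}\,\|\,P_{Y|W})$,
where $D$ is relative entropy. Since $D$ is nonnegative and vanishes exactly when its arguments agree \cite{Gray},
\begin{equation}\label{eq:ci}
I(Y;U|W)=0\iff P_{Y|U,W}\text{ is a.s.\ a function of $W$ alone},
\end{equation}
and that function is then $P_{Y|W}$.

\subsection{System model}
The state $\vec V=(\vec X,\vec Z)$ has $n$ observed and $m$ latent real entries. For $1\le t\le T$,
\begin{equation}\label{eq:model}
X_i(t)=F_i(\vec V(t-1))+\omega_i(t)\quad(1\le i\le n),\qquad
\vec Z(t)=G(\vec V(t-1)).
\end{equation}
The vector $\vec Z(0)$ is deterministic. The noises are i.i.d.\ and independent of $\vec X(0)$, so $\omega_i(t)$ is independent of $\underline{X}_0^{t-1}$. In \cite{SEK} they also have mean zero, which we do not need. The functions $F_i$ and $G$ are arbitrary.

\subsection{Causal Structural Graph}
The graph has an arrow from $X_j$ to $X_i$ if, at some time, two realizations of the state that differ only in entry $j$ give different values of $F_i$ \cite{EK,SEK}. We write a state as $(u,r)$, where $u$ is entry $j$.

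\begin{definition}\label{def:alpha}
A set of realizations of $\vec V(t-1)$ is a set $\mathcal R\subseteq\mathbb R^{n+m}$ that contains $\vec V(t-1)$ a.s. We write $\alpha_{i,j}(t)=0$ if, for some such set,
\begin{equation}\label{eq:alpha}
\sup_{(u,r),\,(u',r)\in\mathcal R}|F_i(u,r)-F_i(u',r)|=0.
\end{equation}
\end{definition}

\begin{definition}\label{def:pos}
The law $P_{\underline X}$ of the observed variables is positive if it has a strictly positive density with respect to a reference measure $\phi$, which is a product of $\sigma$-finite measures, one for each variable.
\end{definition}

Lebesgue measure, counting measure on a lattice, and mixed products are all allowed. Integrating the density shows that marginals of a positive law are positive.

These definitions make explicit two conventions that \cite{SEK} leaves unstated: $\phi$ is a product, and realizations of total probability zero may be discarded. Our theorem also covers the pointwise reading, with nothing discarded, for continuous $F_i$ and for discrete states. The next two examples, which the proof does not use, show that the general statement is false if either convention is simply dropped.

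\begin{example}\label{ex:pos}
If $\phi$ were unrestricted, every law would be positive, with $\phi=P_{\underline X}$. Adapting \cite[Example 1]{Peters}, let $h(x)=\max\{-2,\min\{2,2x\}\}$ and
\[
X_1(t)=h(X_2(t-1))+\omega_1(t),\qquad X_2(t)=h(X_1(t-1))+\omega_2(t).
\]
Take noises uniform on $[-1,1]$ and $\vec X(0)$ uniform on $([-3,-1]\cup[1,3])^2$. Every $\vec X(t)$ has this same law, so for $(i,j)=(1,2)$ the supremum in (\ref{eq:alpha}) is $4$ on every set of realizations. But for $t\ge2$ we have $X_1(t)=h(X_1(t-2))+\omega_1(t)$, so $X_2(t-1)$ adds no information to the rest of the past. This happens even though no observed variable is a function of the others.
\end{example}

\begin{example}
Let $X_1(t)=\mathbf 1\{X_2(t-1)=0\}+\omega_1(t)$ and $X_2(t)=\omega_2(t)$, with standard Gaussian noises and initial state. For $(i,j)=(1,2)$, the supremum in (\ref{eq:alpha}) over the whole support $\mathbb R^2$ is $1$. Yet the process a.s.\ equals the one with $F_1=F_2=0$, so no statistical criterion can detect this influence.
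\end{example}

\section{Main Result}\label{sec:main}

We now prove Theorem 1 of \cite{SEK}.

\begin{theorem}\label{thm}
In the system (\ref{eq:model}), let $P_{\underline X}$ be positive, and let $1\le i,j\le n$ and $1\le t\le T$. Then
\[
\alpha_{i,j}(t)=0\iff
I\big(X_i(t);X_j(t-1)\,\big|\,\underline X_0^{t-1}\setminus\{X_j(t-1)\}\big)=0.
\]
If $F_i$ is continuous, one may take $\mathcal R$ in (\ref{eq:alpha}) to be the whole support of $\vec V(t-1)$. If $\vec V(t-1)$ is discrete, one may take the set of all its atoms.
\end{theorem}

\begin{proof}
Put $Y=X_i(t)$, $U=X_j(t-1)$, $W=\underline X_0^{t-1}\setminus\{U\}$ and $R=\vec V_{-j}(t-1)$. Iterating $G$ expresses $\vec Z(t-1)$ through the observations before time $t-1$, so $R$ is a function of $W$. Let $\nu_s$ be the law of $s+\omega_i(t)$. These laws are distinct, since a distribution function cannot be periodic. By independence of the noise, $P_{Y|U,W}=\nu_{F_i(U,R)}$.

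Positivity lets us \emph{freeze} $U$: if $(U,W)\in B$ a.s., then $(c,W)\in B$ a.s.\ for some constant $c$. Indeed, $P_{U,W}$ has the same null sets as a product $\lambda\otimes\mu$. By Fubini's theorem some section $\{w:(c,w)\notin B\}$ is $\mu$-null, and hence $P_W$-null.

We claim that both conditions of the theorem are equivalent to
\begin{equation}\label{eq:star}
F_i(U,R)=F_i(c,R)\quad\text{a.s., for some constant }c.
\end{equation}

Each condition implies (\ref{eq:star}) by freezing. If (\ref{eq:alpha}) holds, freeze $U$ in $(U,R)\in\mathcal R$. Then $(U,R)$ and $(c,R)$ a.s.\ both lie in $\mathcal R$, so $F_i$ agrees on them. If $I(Y;U|W)=0$, freeze $U$ in $\nu_{F_i(U,R)}=P_{Y|W}$.\footnote{This is a Borel condition on $(U,W)$: compare distribution functions at the rationals.} Then $\nu_{F_i(U,R)}=P_{Y|W}=\nu_{F_i(c,R)}$ a.s., so the two subscripts agree.

Conversely, assume (\ref{eq:star}). Then $P_{Y|U,W}=\nu_{F_i(c,R)}$ is a function of $W$, so $I(Y;U|W)=0$ by (\ref{eq:ci}). Also $\mathcal R=\{(u,r):F_i(u,r)=F_i(c,r)\}$ has probability one and satisfies (\ref{eq:alpha}). This set contains every atom. If $F_i$ is continuous, the set is closed and so contains the support.
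\end{proof}

Compared with the proof in \cite{SEK}, the two entropy computations have disappeared, along with the tacit requirement that the noise have finite entropy. So have the conditional means and the question of their existence. Positivity enters that proof through the fact that $U$ is not a function of $W$. Example \ref{ex:pos} shows that this fact alone is not enough, and freezing supplies the missing step.

\begin{remark}
Additivity of the noise served only to give $P_{Y|U,W}=\nu_{F_i(U,R)}$ with distinct laws $\nu_s$. The same proof works for any measurable family of distinct laws. For instance, it covers $X_i(t)=e^{F_i(\vec V(t-1))}\omega_i(t)$ with standard Gaussian noise, where every $\nu_s$ has mean zero and comparing means detects nothing.
\end{remark}

\subsection{The Linear Model}
Let $F_i$ be linear, and let $A_{11}(i,j)$ be its coefficient on $X_j(t-1)$. Condition (\ref{eq:star}) reads
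\[
A_{11}(i,j)\,\big(X_j(t-1)-c\big)=0\quad\text{a.s., for some }c.
\]
If $X_j(t-1)$ is not a.s.\ constant, the conditional mutual information therefore vanishes exactly when $A_{11}(i,j)=0$. This is the reduction on which the regression method of \cite{SEK} rests.

\section{Conclusion}\label{sec:con}
We proved the criterion of \cite{SEK} by showing that absence of functional influence and absence of conditional information each amount to replacing one variable by a constant. Three facts suffice: the latent state is determined by the earlier observations, distinct values of $F_i$ give distinct laws of the next observation, and the observed past has the null sets of a product measure.

\end{document}
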